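# Byzantine-Resilient Secure Federated Learning with $\widetilde\Theta(N^{5/3})$ Disclosed Bits: One Round of Local or Euclidean Checks in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Byzantine-resilient secure aggregation, $N$ users secret share their $d$-dimensional updates, and the server opens one batch of checks to decide which updates to average. The BREA framework opens all pairwise distances, and its authors asked whether its quadratic cost can be avoided. We study how much must be opened to reach the order-optimal squared error $O(\sigma^2(1+d/N))$. Honest updates are bounded and independent, with a common mean and covariance at most $\sigma^2\mathbf I$, and a fixed fraction $\epsilon<1/2$ of the users is Byzantine. For $d\ge N$, we give a scheme that opens $O(Q^*)$ field elements, where
$$Q^*=N^{5/3}\log^{1/3}N+N^3/d.$$
We prove that $\Omega(Q^*)$ bits are necessary for every one-round scheme that averages a constant fraction of the users and whose checks are arbitrary functions of a bounded number of updates. For $d\ge N^{5/3}\log^{1/3}N$, the same bound holds when the checks are arbitrary linear combinations of inner products and coordinates. In the hard instance, each poisoned update has exactly the honest distribution, and the poisoned updates are weakly correlated along a hidden sparse graph.

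## I. Introduction

Secure aggregation allows a server to train a model from the sum of its users' updates without seeing them individually [2]. Hiding the updates also hides the malicious ones. The BREA framework of So, Güler and Avestimehr [1] resolves this conflict by a limited disclosure. Users secret share their updates over a finite field and evaluate all pairwise distances on the shares. The server decodes the distances, discards the outliers, and learns the sum of the remaining updates.

Every opened value must be computed by the users, transmitted, and revealed to the server. BREA opens $\Theta(N^2)$ values, and [1] lists the removal of its quadratic complexity as an open problem. Sampling can reduce this number, but a server that sees less is easier to mislead. We therefore ask, *"How much must one round of checks disclose for the aggregate to be as accurate as if the server had seen every update?"*

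In this paper, we propose PANDA (Projections ANd Distances Aggregation). It opens $k$ random projections and $O(k)$ random distances per user, and the two kinds of checks cover each other's weaknesses. Projections compare all pairs, but they miss correlations below about $k^{-1/2}$. Sampled distances are exact, but they miss correlations confined to a $1/k$ fraction of the pairs. An attack that evades both has average correlation about $k^{-3/2}$. This is harmless once it falls to $1/N$, that is, at $k\approx N^{2/3}$.

Our analysis shows that this trade-off is the true one for two broad classes of checks. Define
$$\Phi(k)=1+\frac dN+\sqrt{\frac dk}+\frac{d\sqrt{\log N}}{k^{3/2}}.\tag{1}$$
Suppose that the honest updates are bounded and independent with a common mean and covariance at most $\sigma^2\mathbf I$, that a fixed fraction $\epsilon<1/2$ of the users is Byzantine, and that the server averages a constant fraction of the users. We prove the following.

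1. For $C\log N\le k\le N$, PANDA opens at most $3kN$ field elements and has squared error $O(\sigma^2\Phi(k))$. The attackers may know all honest updates and may share arbitrary field vectors.
2. Suppose a one-round scheme opens $kN$ bits, with $k\ge N^{1/2+\nu}$ for a fixed $\nu>0$. If each bit is an arbitrary function of a bounded number of updates, then an attack forces error at least $c\sqrt{\Phi(k)}-C$ with $\sigma=1$.
3. If $d\ge3kN$, the same lower bound holds for linear combinations of inner products and coordinates, even when each check involves all users.

Within these classes, the disclosure needed for order-optimal error is thus determined up to the bit length of a field element. It is $N^{5/3}$ up to logarithmic factors in high dimension. For the checks in item 2, it becomes quadratic when $d=\Theta(N)$.

The results have limits. They concern the outlier detection phase, and the cost of distributing shares is unchanged. PANDA discloses fewer values than BREA, but some of them are projections of individual updates. The lower bounds do not cover interactive protocols or every degree-two polynomial.

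## II. Related Work

BREA [1] applies multi-Krum [3] to the decoded distances. Its generalized version packs many distances into one polynomial, and ByzSecAgg [4] shortens the shares and commitments. Both still open every distance. With updates in the clear, the optimal squared error for constant $\epsilon$ is of order $\sigma^2(1+d/N)$ [5]. Our selection rule is a version of the spectral filter [6], analyzed up to one half corruption in the manner of [7].

Random projections have been used to accelerate robust aggregation. ABBR [9] uses $O(\log N)$ dimensions to approximate distance-based rules, and RADAR [11] draws its projection after submission. Zuo et al. [10] preserve the whole span of the updates, which takes $\Omega(N)$ dimensions per user. Entry sampling is also a standard way to approximate a matrix [12], [13]. The general bounds for it give no saving here, because we need constant spectral error for a Gram matrix of unit vectors. To our knowledge, neither the gain from combining the two tools nor a matching converse was known.

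On the converse side, Hadar et al. [14] show that $b$ bits estimate a correlation only to accuracy of order $b^{-1/2}$. Dagan and Shamir [15] study the communication needed to locate a correlated pair. Our checks may read several updates jointly, so the attack must also hide from exact comparisons. One of our two attacks is a common shift in the spirit of [16]. The other, which gives the exponent $5/3$, is analyzed by hypercontractivity and the truncated second moment method. We also borrow the approximate range test of lattice cryptography [17] and the repeated median [18]. Lemma 6 is a second-order analogue of the sampling lemma of [19].

Section III gives background, and Section IV states the problem. Section V describes PANDA, Section VI contains the proofs, and Section VII concludes.

We write $[N]=\{1,\dots,N\}$, and $\log$ is the natural logarithm. For a matrix, $\mathbf X_{\mathcal S}$ is a principal submatrix, and $\|\mathbf X\|_\square$ is the maximum of $\mathbf c^\top\mathbf X\mathbf c'$ over $\|\mathbf c\|_\infty,\|\mathbf c'\|_\infty\le1$. Positive constants $c,C$ may change between lines and depend only on the fixed parameters $\epsilon,\ell,\nu$. Throughout, $N$ is sufficiently large.

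## III. Background

In BREA, user $i$ quantizes its update to a vector $\mathbf w_i\in\mathbb F_p^d$ and shares it verifiably by a polynomial of degree $T$. This protects it from $T$ colluding users. We read field elements as integers in $(-p/2,p/2)$.

Evaluating a function of degree at most two on the shares gives a Reed–Solomon codeword of degree at most $2T$. The server can decode the function's value despite $A$ false responses and $D$ dropouts when $N\ge2A+D+2T+1$ [1]. The standard addition of a random sharing of zero hides the other coefficients [24]. We take this machinery as given and study which functions should be opened.

We use three known facts, together with standard concentration inequalities.

- **Random projections [20].** Let the entries of $\boldsymbol\Pi\in\mathbb R^{k\times d}$ be independent differences of two fair bits. There is a constant $C_0$ such that, if $\eta:=C_0\sqrt{\log N/k}\le1/2$, then $\sqrt{2/k}\,\boldsymbol\Pi$ preserves all squared distances among $N$ fixed points within a factor $1\pm\eta$, with probability $1-o(1)$.
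- **Grothendieck factorization [21].** For every real symmetric $\mathbf X$ there is a nonnegative diagonal $\boldsymbol\Lambda$ with $-\boldsymbol\Lambda\preceq\mathbf X\preceq\boldsymbol\Lambda$ and $\operatorname{tr}\boldsymbol\Lambda\le2\|\mathbf X\|_\square$.
- **Gaussian hypercontractivity [22].** Let $\mathbf g,\mathbf g'$ be $\rho$-correlated standard Gaussian vectors. If a set has Gaussian measure $\pi$, then both vectors lie in it with probability at most $\pi^{2/(1+|\rho|)}$.

## IV. Problem Formulation

Fix $\epsilon\in(0,1/2)$ and put $\gamma=1/2-\epsilon$. A set of $A\le\epsilon N$ Byzantine users is chosen first. The honest users hold independent random vectors $\mathbf w_i\in\mathbb Z^d$ with $\|\mathbf w_i\|_\infty\le M$, mean $\boldsymbol\mu$, and covariance at most $\sigma^2\mathbf I$. The server knows $M\ge1$ and $\sigma$. Byzantine users share arbitrary vectors in $\mathbb F_p^d$, which may depend on the honest updates.

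**Definition 1 (One-round scheme).** After the updates are shared, an independent random seed specifies a list of functions of the updates, called *checks*. From the seed and the values of the checks, the server selects $\mathcal S\subseteq[N]$ with $|\mathcal S|\ge\gamma N$. It obtains $\sum_{i\in\mathcal S}\mathbf w_i$ in $\mathbb F_p^d$, reads it as an integer vector, and divides by $|\mathcal S|$ to get $\hat{\boldsymbol\mu}$.

The size condition reflects the privacy requirement in [1] that many updates be summed. We evaluate a scheme by two parameters.

- *Disclosure:* the maximum number of bits in the opened checks. A field element counts as $\lceil\log_2p\rceil$ bits.
- *Accuracy:* the error $\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|$. A scheme is *order-optimal* if its squared error is $O(\sigma^2(1+d/N))$ with probability at least $0.9$, for all admissible distributions and attacks.

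**Definition 2 (Classes of checks).** A scheme is *$\ell$-local* if each opened bit is an arbitrary function of at most $\ell$ updates. It is *Euclidean* if each check has the form
$$P(\mathbf w_1,\dots,\mathbf w_N)=\sum_{i\le j}m_{ij}\langle\mathbf w_i,\mathbf w_j\rangle+\sum_i\langle\mathbf b_i,\mathbf w_i\rangle\quad\text{over }\mathbb F_p.\tag{2}$$

Local checks include any pairwise similarity measure, any sketch of one update, and any test of one update's validity. Euclidean checks include distances between group sums and all linear compressions of the distance matrix. BREA and PANDA are both 2-local and Euclidean.

## V. The PANDA Framework

The scheme has an integer parameter $k$ with $C\log N\le k\le N$. Let $\delta=\gamma/10$. The constants $L$ (odd), $C_1$, $C_2$ and $C_3$ are chosen sufficiently large, in that order. Write $d_{ij}=\|\mathbf w_i-\mathbf w_j\|^2$.

### A. Secure Computation of the Checks

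After the sharing phase, the users evaluate three families of checks on their shares.

1. *Projections:* $\mathbf y_i=\boldsymbol\Pi\mathbf w_i$ for all $i$, with $\boldsymbol\Pi$ as in Section III.
2. *Sampled distances:* $d_{ij}$ for each pair with $\xi_{ij}=1$. The indicators $\xi_{ij}=\xi_{ji}$ are independent over pairs and have mean $q=k/N$.
3. *Reference distances:* the distances from all users to reference users $o_1,\dots,o_L,o'_1,\dots,o'_L$, drawn independently and uniformly.

If more than $kN$ pairs are drawn, which has probability $o(1)$, the run fails and nothing is opened. Hence at most $3kN$ values are opened. A failed run selects all users.

### B. Screening

The server discards every user with $\|\mathbf y_i\|_\infty>dM$. For the others it computes $\hat d_{ij}=\frac2k\|\mathbf y_i-\mathbf y_j\|^2$ over the reals. Let $\mathcal U$ consist of the remaining users $i$ such that $\hat d_{ij}\le6C_1\sigma^2d$ for more than $N/2$ remaining users $j$.

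### C. Estimation of Inner Products

The server estimates $\|\mathbf w_i-\boldsymbol\mu\|^2$ by
$$r_i=\operatorname{med}_{a\le L}\operatorname{med}_{b\le L}\tfrac12\big(d_{io_a}+d_{io'_b}-d_{o_ao'_b}\big).$$
For $i,j\in\mathcal U$, define $K_{ij}=\frac12(r_i+r_j-d_{ij})$. Whatever the values $r_i$ are, in the absence of wrap-around we have
$$\mathbf c^\top\mathbf K\mathbf c=\Big\|\sum_ic_i\mathbf w_i\Big\|^2\qquad\text{whenever }\sum_ic_i=0.\tag{3}$$

The server knows $K_{ij}$ on the sampled pairs, and it knows $\hat K_{ij}=\frac12(r_i+r_j-\hat d_{ij})$ on all pairs. Let $h=24C_1\eta\sigma^2d$. For $i\ne j$, put
$$F_{ij}=\hat K_{ij}\,\mathbb 1\{|\hat K_{ij}|>2h\},\qquad R_{ij}=K_{ij}-F_{ij},\qquad\tilde K_{ij}=F_{ij}+\xi_{ij}R_{ij}/q.$$
Set $R_{ii}=0$ and $\tilde K_{ii}=r_i$. The server can compute $\tilde{\mathbf K}$. The projections supply the large entries, so only a bounded residual is estimated by sampling.

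### D. User Selection at the Server

Start with weights $\omega_i=1$ on $\mathcal U$ and $0$ elsewhere. A *reduction* by scores $t_i\ge0$ replaces each $\omega_i$ by $\omega_i-\lambda t_i$, with the largest $\lambda$ that keeps all weights nonnegative.

**Algorithm 1 (Selection).**

1. Let $t_i=\omega_i\sum_j\omega_j\xi_{ij}R_{ij}^2/q$. While $\sum_it_i>C_2\sigma^4N^2d$, reduce and recompute the scores.
2. Set all weights below $\delta$ to zero. Call the support $\mathcal S_0$.
3. Find a nonnegative diagonal $\boldsymbol\Lambda$ of minimum trace such that $\bar{\mathbf K}=\tilde{\mathbf K}_{\mathcal S_0}+\boldsymbol\Lambda$ is positive semidefinite on zero-sum vectors. Find vectors $\mathbf z_i$ with $\|\sum_ic_i\mathbf z_i\|^2=\mathbf c^\top\bar{\mathbf K}\mathbf c$ for all zero-sum $\mathbf c$.
4. Let $\bar{\mathbf z}$ be the weighted mean of the $\mathbf z_i$. Let $t_i=\omega_i\langle\mathbf z_i-\bar{\mathbf z},\mathbf u\rangle^2$, where the unit vector $\mathbf u$ maximizes $\sum_it_i$. While $\sum_it_i>C_3\sigma^2N\Phi(k)$, reduce and recompute.
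5. Select $\mathcal S=\{i:\omega_i\ge\delta\}$. The run fails if $|\mathcal S|<\gamma N$.

Each reduction sets a new weight to zero. The algorithm therefore uses one semidefinite program and $O(N)$ eigenvector computations. The selected updates are then summed securely as in [1].

## VI. Theoretical Analysis

### A. Accuracy of PANDA

Assume $p>32Nd^3M^2$. Let $\mathcal H$ be the honest set, and put $\mathbf n_i=\mathbf w_i-\boldsymbol\mu$ for $i\in\mathcal H$. Let $\mathcal G$ be the set of honest users that are not reference users and satisfy $\|\mathbf n_i\|^2\le C_1\sigma^2d$. Our first lemma describes the effect of screening.

**Lemma 1.** *With probability at least $0.99-o(1)$, we have $|\mathcal G|\ge(1-\epsilon-\delta)N$ and $\mathcal G\subseteq\mathcal U$, no distance or sum of updates in $\mathcal U$ wraps around, and*
$$|R_{ij}|\le\min\{|K_{ij}|,3h\}\qquad\text{for all }i,j\in\mathcal U.\tag{4}$$

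*Proof.* Honest users always pass the range test. Suppose some coordinate of $\mathbf w_i$ exceeds $2dM$ in absolute value. In any row of $\boldsymbol\Pi$, flipping one of the two bits at that coordinate changes the projection by that coordinate, up to sign. The two outcomes cannot both lie in $[-dM,dM]$ modulo $p$. So this user passes with probability at most $2^{-k}$.

With probability $1-o(1)$, therefore, all remaining users belong to the set $\{i:\|\mathbf w_i\|_\infty\le2dM\}$. This set does not depend on the seed, and the bound on $p$ excludes wrap-around on it. With probability $1-o(1)$, we also have $|\hat d_{ij}-d_{ij}|\le\eta d_{ij}$ on this set.

In expectation, at most $N/C_1$ honest users violate the norm condition. Markov's inequality gives the bound on $|\mathcal G|$ with probability $0.99$. Within $\mathcal G$ we have $\hat d_{ij}\le6C_1\sigma^2d$, and $|\mathcal G|>N/2$. Hence $\mathcal G\subseteq\mathcal U$.

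Any two users in $\mathcal U$ are within squared distance $12C_1\sigma^2d$ of a common user. Thus $d_{ij}\le48C_1\sigma^2d$ and $|\hat K_{ij}-K_{ij}|\le h$. If $|\hat K_{ij}|>2h$, then $|R_{ij}|\le h\le|K_{ij}|$. Otherwise $|R_{ij}|=|K_{ij}|\le3h$. ∎

**Lemma 2.** *With probability at least $0.95$, the conclusions of Lemma 1 hold together with*
$$Z:=\max_{\|\mathbf c\|_\infty\le1}\Big\|\sum_{i\in\mathcal H}c_i\mathbf n_i\Big\|\le C\sigma(N+\sqrt{Nd}),\qquad\sum_{i,j\in\mathcal G}\frac{\xi_{ij}R_{ij}^2}{q}\le C\sigma^4N^2d.\tag{5}$$

*Proof.* We have $Z=\sup_{\|\mathbf u\|\le1}\sum_i|\langle\mathbf n_i,\mathbf u\rangle|$, and each term has mean at most $\sigma$. Symmetrization and contraction, with random signs $\varepsilon_i$, give
$$\mathbb EZ\le\sigma N+2\,\mathbb E\Big\|\sum_i\varepsilon_i\mathbf n_i\Big\|\le\sigma N+2\sigma\sqrt{Nd}.$$

With probability $0.99$, the reference users are distinct and both lists have an honest majority. Condition on such lists. For distinct honest $i,o,o'$,
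$$\tfrac12(d_{io}+d_{io'}-d_{oo'})=\|\mathbf n_i\|^2-\langle\mathbf n_i,\mathbf n_o\rangle-\langle\mathbf n_i,\mathbf n_{o'}\rangle+\langle\mathbf n_o,\mathbf n_{o'}\rangle.$$
Each inner product has second moment at most $\sigma^4d$. For an honest non-reference user, let $e_i=r_i-\|\mathbf n_i\|^2$. By the honest majorities, $|e_i|$ is at most the largest error over honest reference pairs. Hence $\mathbb Ee_i^2\le9L^2\sigma^4d$.

On $\mathcal G$ we have $K_{ij}=\langle\mathbf n_i,\mathbf n_j\rangle+(e_i+e_j)/2$. The squares of these expressions, summed over distinct honest non-reference users, have expectation at most $C\sigma^4N^2d$. The indicators $\xi_{ij}$ are independent of them. Now use (4), and apply Markov's inequality to each quantity in (5) with failure probability $0.01$. ∎

The selected set depends on the sample, so we need sampling bounds that hold for all sets at once.

**Lemma 3.** *Condition on everything except the $\xi_{ij}$, and assume (4). With probability $1-o(1)$, every $\mathcal X\subseteq\mathcal U$ satisfies*
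$$\|(\tilde{\mathbf K}-\mathbf K)_{\mathcal X}\|_\square\le C\Big(\frac Nq\sum_{i,j\in\mathcal X}\frac{\xi_{ij}R_{ij}^2}{q}\Big)^{1/2}+\frac{CNh}{q}.$$

*Proof.* Fix $\mathcal X$ and sign vectors $\mathbf c,\mathbf c'$ on it. Then
$$\mathbf c^\top(\tilde{\mathbf K}-\mathbf K)_{\mathcal X}\mathbf c'=\sum_{i<j}(c_ic'_j+c_jc'_i)R_{ij}(\xi_{ij}/q-1).$$
The terms are independent, centered and bounded by $6h/q$. Their total variance is at most $2\|\mathbf R_{\mathcal X}\|_F^2/q$. Bernstein's inequality and a union bound over at most $5^N$ triples $(\mathcal X,\mathbf c,\mathbf c')$ give
$$\|(\tilde{\mathbf K}-\mathbf K)_{\mathcal X}\|_\square\le C\sqrt{N/q}\,\|\mathbf R_{\mathcal X}\|_F+CNh/q.$$

Next consider the sum of $\xi_{ij}R_{ij}^2/(3h)^2$ over pairs in $\mathcal X$. If its mean exceeds $16N$, it falls below half its mean with probability at most $e^{-2N}$. A union bound over $\mathcal X$ yields
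$$\|\mathbf R_{\mathcal X}\|_F^2\le2\sum_{i,j\in\mathcal X}\xi_{ij}R_{ij}^2/q+CNh^2/q.$$
Substitution completes the proof. ∎

We now state the guarantee of PANDA.

**Theorem 1.** *In the model of Section IV, let $p>32Nd^3M^2$ and $C\log N\le k\le N$. PANDA opens at most $3kN$ field elements. Against every attack, with probability at least $0.9$,*
$$\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|^2\le C\sigma^2\Phi(k).$$

**Remark 1.** No bound on the Byzantine vectors is assumed. The absence of wrap-around, which is an assumption in [1], is enforced here by the projections.

*Proof.* Assume the events of Lemmas 2 and 3, and that at most $kN$ pairs were sampled. Write $\omega(\mathcal X)$ and $t(\mathcal X)$ for sums over a set, and call $\omega(\mathcal X)-\omega(\mathcal X^c)$ its *margin*. Initially $\mathcal G$ has margin at least $(2\gamma-2\delta)N$. If the scores satisfy
$$t(\mathcal X)-t(\mathcal X^c)\le\delta\sum_it_i,\tag{6}$$
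then a reduction lowers the margin of $\mathcal X$ by at most $\delta$ times the weight removed.

(First loop) In $t(\mathcal G)-t(\mathcal G^c)$, the pairs with exactly one endpoint in $\mathcal G$ cancel. By (5), the difference is at most $C\sigma^4N^2d$, so (6) holds for large $C_2$. Steps 1 and 2 each cost at most $\delta N$ of margin.

Afterwards, $\sum_{i,j\in\mathcal S_0}\xi_{ij}R_{ij}^2/q\le C_2\sigma^4N^2d/\delta^2$. Lemma 3 gives
$$\tau:=\|(\tilde{\mathbf K}-\mathbf K)_{\mathcal S_0}\|_\square\le CN^2\big(\sigma^2\sqrt{d/k}+h/k\big)\le C\sigma^2N^2\Phi(k).$$

(Surrogate vectors) By (3) and Grothendieck factorization of $(\tilde{\mathbf K}-\mathbf K)_{\mathcal S_0}$, step 3 has a feasible solution of trace at most $2\tau$. Therefore
$$\|\bar{\mathbf K}-\mathbf K_{\mathcal S_0}\|_\square\le3\tau.\tag{7}$$

Let $\mathbf z_0$ be the unweighted mean of the $\mathbf z_i$ over $\mathcal G\cap\mathcal S_0$. A combination of the vectors $\mathbf z_i-\mathbf z_0$ on this set, with coefficients in $[-1,1]$, is a zero-sum combination of the $\mathbf z_i$ with coefficients in $[-2,2]$. By (3) and (7), its squared norm is at most $4Z^2+12\tau\le C\sigma^2N^2\Phi(k)$. This also bounds the $\square$-norm of the Gram matrix of these vectors.

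Apply Grothendieck factorization to that Gram matrix. Delete the at most $\delta N$ indices whose diagonal entry exceeds $1/(\delta N)$ times the trace. The remaining set $\mathcal G'\subseteq\mathcal G\cap\mathcal S_0$ has margin at least $(2\gamma-6\delta)N$, and
$$\sum_{i\in\mathcal G'}\langle\mathbf z_i-\mathbf z_0,\mathbf u\rangle^2\le C\sigma^2N\Phi(k)\qquad\text{for all unit }\mathbf u.\tag{8}$$

(Second loop) Suppose $\mathcal G'$ has positive margin. Let $W_1>W_2$ be the weights of $\mathcal G'$ and its complement. Let $m_1,m_2$ be the weighted means of $\langle\mathbf z_i-\bar{\mathbf z},\mathbf u\rangle$ on these sets, with $m_2=0$ if $W_2=0$. Since $W_1m_1=-W_2m_2$,
$$W_1m_1^2\le W_2m_2^2\le t(\mathcal G'^c).$$
A weighted mean minimizes the weighted sum of squares, so (8) gives $t(\mathcal G')\le C\sigma^2N\Phi(k)+W_1m_1^2$. Thus (6) holds for $\mathcal G'$ when $C_3$ is large.

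By induction, the margin of $\mathcal G'$ stays at least $(2\gamma-7\delta)N$. Weights below $\delta$ total at most $\delta N$. Hence $\mathcal S'=\mathcal S\cap\mathcal G'$ has at least $\gamma N$ members.

(Accuracy) The zero-sum vector $\mathbf c=\mathbf 1_{\mathcal S}/|\mathcal S|-\mathbf 1_{\mathcal S'}/|\mathcal S'|$ has both $\|\mathbf c\|^2$ and $\|\mathbf c\|_\infty$ at most $1/(\gamma N)$. The stopping rule in step 4, together with (3) and (7), gives
$$\Big\|\sum_ic_i\mathbf w_i\Big\|^2\le\frac{C_3\sigma^2N\Phi(k)}{\delta\gamma N}+\frac{3\tau}{(\gamma N)^2}\le C\sigma^2\Phi(k).$$
The mean of the updates in $\mathcal S'$ is within $Z/(\gamma N)$ of $\boldsymbol\mu$. The theorem follows from (5). ∎

### B. Converse for Local Checks

Let the honest updates be uniform on $\{\pm1\}^d$, so that $\boldsymbol\mu=\mathbf 0$ and $\sigma=1$. Fix $\ell$ and $\nu>0$, and let $k\ge N^{1/2+\nu}$.

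**The attack.** Put each user in a set $\mathcal B$ independently with probability $\alpha=\epsilon/4$, and let $\beta_i$ be the membership indicator. Join each pair in $\mathcal B$ independently with probability $\theta$. Let $\mathbf E$ be the resulting $N\times N$ adjacency matrix, and put
$$\boldsymbol\Sigma=\mathbf I+a\mathbf E.$$
Draw centered Gaussian vectors $\mathbf g_1,\dots,\mathbf g_N\in\mathbb R^d$, independently across coordinates and with covariance $\boldsymbol\Sigma$ across users. Set $\mathbf w_i=\operatorname{sign}(\mathbf g_i)$. Users outside $\mathcal B$ receive independent honest updates, so only $\mathcal B$ needs to be corrupted.

For a small constant $c_0\le1/2$, we use two parameter choices:
$$\text{dense:}\quad\theta=1,\quad a=\frac{c_0}{\sqrt{k\max\{k,d\}}};\qquad\qquad\text{sparse:}\quad\theta=\frac{c_0}k,\quad a=c_0\sqrt{\frac{\log N}k}.$$
The sparse choice is used only when $k\le N^{3/4}$.

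If $|\mathcal B|>2\alpha N$ or $\boldsymbol\Sigma\not\succeq\mathbf I/2$, the adversary gives up, corrupts nobody, and $\boldsymbol\Sigma$ is replaced by $\mathbf I$. This has probability $o(1)$. Indeed, the dense choice has $\boldsymbol\Sigma\succeq(1-a)\mathbf I$. For the sparse choice, given $\mathcal B$, we have $\mathbb E\mathbf E\succeq-\theta\mathbf I$. The matrix Bernstein inequality [23] gives $a\|\mathbf E-\mathbb E\mathbf E\|\le Ca\sqrt{\theta N\log N}=o(1)$ with probability $1-o(1)$.

The next lemma bounds what a short message reveals about weak correlations.

**Lemma 4.** *Let $\mathbf g,\mathbf g'$ be conditionally i.i.d. given a random variable $\Theta$, and let $W$ be a function of $\Theta$. Suppose $(\mathbf g,\mathbf g')$ is independent of $W$ and is a mixture of $\rho$-correlated standard Gaussian pairs, with $\rho$ random. Let $f$ take at most $2^b$ values, and let $\mathbf g^0$ be an independent standard Gaussian vector. Then the total variation distance between $(\Theta,f(\mathbf g,W))$ and $(\Theta,f(\mathbf g^0,W))$ is at most $(\mathbb E\,4^{b|\rho|}-1)^{1/2}$.*

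*Proof.* Let $\pi_y=\mathbb P[f(\mathbf g^0,W)=y\mid W]$. The $\chi^2$ divergence between the two laws satisfies
$$1+\chi^2=\mathbb E\sum_y\frac{\mathbb P[f(\mathbf g,W)=f(\mathbf g',W)=y\mid W]}{\pi_y}\le\mathbb E\sum_y\pi_y^{\frac{1-|\rho|}{1+|\rho|}}\le\mathbb E\,4^{b|\rho|}.$$
The first inequality is hypercontractivity, and the second is concavity. Total variation is at most $\sqrt{\chi^2}$. ∎

Now fix the seed of an $\ell$-local scheme that opens a string $Y$ of at most $kN$ bits. Let $\delta_0=\alpha\gamma/1000$. Call a user *light* if it takes part in at most $\ell k/\delta_0$ bits. All but $\delta_0N$ users are light.

**Lemma 5.** *Let $c_0$ be sufficiently small. For either attack and every light user $i$, the laws of $(Y,\beta_{-i})$ given $\beta_i=0$ and given $\beta_i=1$ are within total variation distance $\delta_0$.*

*Proof.* Put $b=\ell^2k/\delta_0$. Let $\mathcal N$ be the set of other users that share a check with $i$, so $|\mathcal N|\le b$. The string $Y$ is determined by $\mathbf g_{-i}$ and a message $f(\mathbf g_i,\mathbf g_{\mathcal N})$ of at most $b$ bits.

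The event that the adversary gives up contributes $o(1)$, and we disregard it. Condition on $\beta_{-i}$ and on the graph without $i$. These determine the covariance $\boldsymbol\Sigma'\succeq\mathbf I/2$ of $\mathbf g_{-i}$. If $\beta_i=0$, then $\mathbf g_i$ is independent of $\mathbf g_{-i}$. We compare the case $\beta_i=1$ with this one.

(Dense attack) Write $\mathbf g_j=\sqrt a\,\mathbf x+\sqrt{1-a}\,\boldsymbol\zeta_j$ for $j\in\mathcal B$, using independent standard Gaussians. The coordinates of $\hat{\mathbf x}=\mathbb E[\mathbf x\mid\mathbf g_{\mathcal N}]$ have variance $na/(1+(n-1)a)\le ab$, where $n=|\mathcal N\cap\mathcal B|$.

Add $\sqrt a(\hat{\mathbf x}'-\hat{\mathbf x})$ to $\mathbf g_i$, where $\hat{\mathbf x}'$ is an independent copy of $\hat{\mathbf x}$. Given all variables except $\boldsymbol\zeta_i$, this shifts a Gaussian with covariance $(1-a)\mathbf I$. The cost in total variation is at most
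$$\frac{\sqrt a\;\mathbb E\|\hat{\mathbf x}'-\hat{\mathbf x}\|}{2\sqrt{1-a}}\le a\sqrt{bd}.$$

The new vector is standard Gaussian. Two conditional copies of it, given $\Theta=(\mathbf x,\mathbf g_{-i})$, are jointly independent of $\mathbf g_{\mathcal N}$ and have correlation in $[0,a]$. Lemma 4 bounds the remaining distance by $(4^{ab}-1)^{1/2}$. Both terms tend to zero with $c_0$.

(Sparse attack) Let $\Gamma$ be the graph neighborhood of $i$, and put $\mathbf v=\boldsymbol\Sigma'^{-1}\mathbf 1_\Gamma$. Gaussian conditioning gives
$$\mathbf g_i=a\sum_{j\ne i}v_j\mathbf g_j+\sqrt{1-a^2\langle\mathbf v,\mathbf 1_\Gamma\rangle}\;\boldsymbol\zeta,\tag{9}$$
where $\boldsymbol\zeta$ is an independent standard Gaussian vector.

The set $\Gamma$ meets $\mathcal N$ with probability at most $b\theta\le\delta_0/2$. At this cost, we draw $\Gamma$ from the law $\mathsf P$ that includes each element of $\mathcal P=\mathcal B\setminus(\mathcal N\cup\{i\})$ independently with probability $\theta$. Note that $\theta\sqrt N\le N^{-\nu}$. Call $\Gamma$ *regular* if
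$$|\Gamma|\le2\theta N,\qquad\|\mathbf v\|_\infty\le4/\nu,\qquad\Big|\sum_{j\in\mathcal P}v_j\Big|\le\theta N^{1+\nu}.$$
Each condition holds with probability $1-o(1)$ under $\mathsf P$.

- The first follows from the Chernoff bound.
- Each row of $\boldsymbol\Sigma'^{-1}$ has entries bounded by $2$ and $\ell_1$-norm at most $2\sqrt N$. By convexity, $\mathbb Ee^{t|v_j|}\le\exp(\theta\sqrt Ne^{2t})$ for $t>0$. Taking $t=\frac\nu2\log N$ gives $\mathbb P[|v_j|>4/\nu]\le eN^{-2}$. A union bound gives the second condition.
- The third sum equals $\langle\boldsymbol\Sigma'^{-1}\mathbf 1_{\mathcal P},\mathbf 1_\Gamma\rangle$. Its expected absolute value is at most $\theta\|\boldsymbol\Sigma'^{-1}\mathbf 1_{\mathcal P}\|_1\le2\theta N$, and Markov's inequality applies.

At a further cost of $o(1)$, condition on regularity. Then $a^2\langle\mathbf v,\mathbf 1_\Gamma\rangle\le4a^2\theta N=o(1)$, so (9) is well defined.

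Take two conditional copies of (9) given $\Theta=\mathbf g_{-i}$, with independent neighborhoods $\Gamma,\Gamma'$. Given these sets, the copies and $\mathbf g_{\mathcal N}$ are jointly Gaussian. Each copy is standard and is uncorrelated with $\mathbf g_{\mathcal N}$, because both sets avoid $\mathcal N$. The correlation between the copies is
$$\rho=a^2X,\qquad X=\mathbf 1_\Gamma^\top\boldsymbol\Sigma'^{-1}\mathbf 1_{\Gamma'}=\sum_{j\in\Gamma'}v_j.$$

Let $\kappa=a^2b\log4$. For small $c_0$ we have $\kappa\le\frac{\nu^2}8\log N$. By Lemma 4, it suffices to show that $\mathbb E(e^{\kappa|X|}-1)=o(1)$. The integrand is nonnegative, so at the cost of a factor $2$ we may draw $\Gamma'$ from $\mathsf P$ without conditioning.

For regular $\Gamma$, we have $e^{2\kappa|v_j|}\le N^\nu$ and $\|\mathbf v\|^2\le8\theta N$. Using $e^x-1\le x+x^2e^{|x|}$,
$$\log\mathbb E_{\Gamma'}e^{\pm2\kappa X}\le\theta\sum_{j\in\mathcal P}(e^{\pm2\kappa v_j}-1)\le(2\kappa+32\kappa^2)\,\theta^2N^{1+\nu}=o(1).$$
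Finally, $(e^{\kappa|X|}-1)^2\le e^{2\kappa X}+e^{-2\kappa X}-2$, and the claim follows by Cauchy–Schwarz. ∎

**Theorem 2.** *Fix $\epsilon$, $\ell$ and $\nu>0$. Let $k\ge N^{1/2+\nu}$ and $p>2N$, and let the honest updates be uniform on $\{\pm1\}^d$. One of the two attacks, chosen from the parameters alone, has the following property. For every $\ell$-local one-round scheme with disclosure at most $kN$, with probability at least $0.95$,*
$$\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|\ge c\sqrt{\Phi(k)}-C.\tag{10}$$

**Remark 2.** The attack corrupts at most $\epsilon N/2$ users and never observes an honest update. Every poisoned update has the honest distribution, so proofs of bounded range or norm do not prevent it.

*Proof.* The attack is independent of the seed, so we may fix the seed.

(Many attackers are selected) For a light user, Lemma 5 and Bayes' rule give $\mathbb E|\mathbb P[\beta_i=1\mid Y,\beta_{-i}]-\alpha|\le\delta_0$. By Jensen's inequality, the same bound holds for $\alpha_i=\mathbb P[\beta_i=1\mid Y,\beta_1,\dots,\beta_{i-1}]$.

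The set $\mathcal S$ is determined by $Y$. Hence the terms $\mathbb 1\{i\in\mathcal S\}(\beta_i-\alpha_i)$ are martingale differences bounded by $1$. Accounting for the users that are not light,
$$\mathbb E\big|\,|\mathcal S\cap\mathcal B|-\alpha|\mathcal S|\,\big|\le\sqrt N+2\delta_0N.$$
Therefore $|\mathcal S\cap\mathcal B|\ge\alpha\gamma N/2$ with probability at least $0.99$.

(The attackers share a direction) With probability $1-o(1)$, the adversary does not give up, $|\mathcal B|=\Theta(N)$, and all degrees in $\mathcal B$ are $\Theta(\theta N)$. Condition on such a graph. Normalize $\sum_{j\in\mathcal B}\mathbf g_j$ to a standard Gaussian vector $\mathbf u$. For $i\in\mathcal B$, the coordinatewise correlation of $\mathbf g_i$ with $\mathbf u$ is
$$\rho_i=\frac{1+a\deg(i)}{\big(\sum_{j\in\mathcal B}(1+a\deg(j))\big)^{1/2}}\ge c\sqrt{1/N+a\theta}.$$
For honest users, $\rho_i=0$.

The variable $\langle\mathbf w_i,\mathbf u\rangle$ has mean $\sqrt{2/\pi}\,\rho_id$ and variance at most $d$. With probability at least $0.98$, the absolute deviations from these means sum to at most $100N\sqrt d$, and $\|\mathbf u\|\le10\sqrt d$. There is no wrap-around since $p>2N$. On all of these events,
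$$\|\hat{\boldsymbol\mu}\|\ge\frac{|\langle\sum_{i\in\mathcal S}\mathbf w_i,\mathbf u\rangle|}{10N\sqrt d}\ge c\sqrt{d/N+da\theta}-10.$$

The dense attack has $da\theta\ge c_0(\sqrt{d/k}-1)$. The sparse attack has $da\theta=c_0^2\,d\sqrt{\log N}/k^{3/2}$. When $k>N^{3/4}$, the last term of (1) is at most $d/N$, and the sparse attack is not needed. Choosing the available attack with the larger $a\theta$ proves (10). ∎

### C. Converse for Euclidean Checks

A check involving all users could expose the common direction above. The adversary prevents this by letting some users share uniformly random field vectors, which is the attack used in the experiments of [1]. We call these users *jammers*. They randomize every check that involves them, and what survives can be computed locally.

Let $V$ be the span of $Q$ checks of the form (2). For $\mathcal X\subseteq[N]$, let $V_{\mathcal X}$ be the subspace of polynomials that involve only users in $\mathcal X$. Put $t=\lfloor\epsilon N/4\rfloor$. Draw $m$ uniformly from $\{N-2t+1,\dots,N-t\}$, and then draw a uniform set $\mathcal X$ of size $m$.

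**Lemma 6.** *The values of all polynomials in $V_{\mathcal X}$ are determined by a list of field elements, each a function of at most two updates in $\mathcal X$. The functions depend only on $V$ and $\mathcal X$, and the expected length of the list is at most $CQ$.*

*Proof.* Write $\varphi(\mathcal X)=\dim V_{\mathcal X}$. The linear map that sends $P\in V_{\mathcal X}$ to its part $m_{ii}\|\mathbf w_i\|^2+\langle\mathbf b_i,\mathbf w_i\rangle$ vanishes on $V_{\mathcal X-i}$. So $\varphi(\mathcal X)-\varphi(\mathcal X-i)$ functions of $\mathbf w_i$ determine all these parts.

For $i\ne j$, the map $P\mapsto m_{ij}$ vanishes on $V_{\mathcal X-i}+V_{\mathcal X-j}$. The codimension of this sum in $V_{\mathcal X}$ is
$$\varphi(\mathcal X)-\varphi(\mathcal X-i)-\varphi(\mathcal X-j)+\varphi(\mathcal X-i-j)\ge0.\tag{11}$$
We need to list $\langle\mathbf w_i,\mathbf w_j\rangle$ only if (11) is positive.

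Let $\varphi_m$ be the average of $\varphi$ over sets of size $m$, and put $\Delta_m=\varphi_m-\varphi_{m-1}$. These increments are nonnegative and sum to at most $Q$. By (11) they are nondecreasing, so $\Delta_{N-t}\le Q/t$.

Given $m$, the expected length of the list is at most $N\Delta_m+N^2(\Delta_m-\Delta_{m-1})$. The second term telescopes when we average over $m$. The result is at most $NQ/t+N^2Q/t^2\le CQ$. ∎

**Theorem 3.** *Fix $\epsilon$ and $\nu>0$. Let $k\ge N^{1/2+\nu}$, $d\ge3kN$ and $p>2N$, and let the honest updates be uniform on $\{\pm1\}^d$. There is an attack by at most $\epsilon N$ users under which every Euclidean one-round scheme with disclosure at most $kN$ satisfies (10) with probability at least $0.9$.*

*Proof.* Draw $\mathcal X$ as above, and make the other users jammers. On $\mathcal X$, run the attack of Theorem 2 with $\ell=2$ and parameter $k'=C'k$, for a large constant $C'$. At most $\epsilon N$ users are corrupted.

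(Jammed checks are uniform) Fix the seed and $\mathcal X$, and let $V'$ be a complement of $V_{\mathcal X}$ in $V$. Write $\mathbf z$ for the jammers' vectors, and let $e(x)=\exp(2\pi\mathrm ix/p)$. Fix the updates in $\mathcal X$, and let $\mathbf s$ be an independent copy of $\mathbf z$. Since $p$ is odd and $P$ has degree at most two,
$$|\mathbb E_{\mathbf z}e(P)|^2=\mathbb E_{\mathbf z,\mathbf s}\,e\big(P(\mathbf z+\mathbf s)-P(\mathbf z-\mathbf s)\big)=\mathbb E_{\mathbf z,\mathbf s}\,e\big(2\langle\nabla_{\mathbf z}P,\mathbf s\rangle\big)=\mathbb P_{\mathbf z}[\nabla_{\mathbf z}P=\mathbf 0].$$

A nonzero $P\in V'$ involves some jammer $j$. Its gradient in $\mathbf w_j$ is $2m_{jj}\mathbf w_j+\sum_{i\ne j}m_{ij}\mathbf w_i+\mathbf b_j$, where $m_{ij}=m_{ji}$. Either this is a nonzero constant, or its vanishing determines one update from the others.

Given $\boldsymbol\Sigma$, the $d$ coordinates are independent. A jammer's coordinate can be guessed with probability $1/p$. For a user in $\mathcal X$, the bound $\boldsymbol\Sigma\succeq\mathbf I/2$ leaves each Gaussian coordinate a conditional variance of at least $1/2$, given all other Gaussians. Its sign can therefore be guessed with probability at most $\frac12+\frac1\pi\arcsin2^{-1/2}=\frac34$. So the gradient vanishes with probability at most $(3/4)^d$.

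Consider the $\chi^2$ divergence from uniform of the values of a basis of $V'$, given the updates in $\mathcal X$. By Parseval's identity, its expectation is at most
$$p^Q(3/4)^d\le2^{kN}(3/4)^{3kN}=o(1).$$
We may thus replace those values by independent uniform ones, at a cost of $o(1)$ in total variation.

(Local simulation) By Lemma 6 and Markov's inequality, the values on $V_{\mathcal X}$ are determined by at most $k'|\mathcal X|$ bits of 2-local checks, except with probability $0.01$. Define a 2-local scheme on $\mathcal X$ that opens these bits, draws the other values uniformly, and runs the given selection rule. It selects all of $\mathcal X$ if the budget is exceeded or if the rule selects a jammer.

Apply Theorem 2 to this scheme. Replacing $(N,k)$ by $(|\mathcal X|,k')$ changes $\Phi$ by at most a constant factor. Hence, in the real execution, with probability at least $0.94-o(1)$, either (10) holds or $\mathcal S$ contains a jammer.

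(Selecting a jammer) For each fixed set containing a jammer, the sum of its updates is uniform in $\mathbb F_p^d$. Except with probability $e^{-d/8}$, at least $d/4$ of its coordinates have absolute value at least $p/8$. Since $2^Ne^{-d/8}=o(1)$, this holds for all such sets at once. Selecting any of them gives error at least $\sqrt d/8\ge c\sqrt{\Phi(k)}$. ∎

### D. Complexity Analysis

**Corollary 1.** *Let $d\ge N$, $p>32Nd^3M^2$, and $Q^*=N^{5/3}\log^{1/3}N+N^3/d$.*

1. *PANDA is order-optimal with $O(Q^*)$ opened field elements.*
2. *For fixed $\ell$ and $\sigma=1$, every order-optimal $\ell$-local one-round scheme discloses $\Omega(Q^*)$ bits.*
3. *If $d\ge N^{5/3}\log^{1/3}N$, the same lower bound holds for Euclidean one-round schemes.*

*Proof.* For part 1, take $k=\min\{N,\lceil Q^*/N\rceil\}$ in Theorem 1. Then $\Phi(k)=O(d/N)$.

For part 2, let the disclosure be $B$, and put $k=\max\{B/N,N^{0.6}\}$. Theorem 2 and order-optimality force $\Phi(k)=O(d/N)$. The last two terms of (1) then give $k=\Omega(Q^*/N)$. In particular $k>N^{0.6}$, so $B=kN=\Omega(Q^*)$.

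For part 3, either $B>d/3=\Omega(Q^*)$, or Theorem 3 applies and the same argument works. ∎

Each check of PANDA costs a user $O(d)$ field operations. Table I compares the outlier detection phases.

**Table I. Cost of outlier detection for $d\ge N$.**

| | Disclosure | Computation per user |
|---|---|---|
| BREA [1] | $\Theta(N^2)$ field elements | $O(dN^2)$ |
| PANDA | $O(Q^*)$ field elements | $O(dQ^*)$ |
| Converse, under the conditions of Corollary 1 | $\Omega(Q^*)$ bits | not bounded here |

The packing method of generalized BREA also applies. If the sharing polynomials have no terms of degrees $1,\dots,J-1$, then every check evaluated on them agrees with its true value modulo $x^J$. So $J$ checks fit into one polynomial of degree at most $3J+2T-3$. When $N-2A-D-2T=\Omega(N)$, we may take $J=\Theta(N)$. The server then receives $O(Q^*)$ field elements in total for outlier detection, compared with $O(N^2)$ in [1]. These counts exclude the distribution of shares, masks and the seed, and the final sum.

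## VII. Conclusion

This paper determined, up to the bit length of a field element, how much one round of local checks must disclose for order-optimal Byzantine-resilient aggregation when $d\ge N$. The same answer holds for Euclidean checks in high dimension. There, BREA's quadratic number of opened values can be reduced to about $N^{5/3}$, and a sparse graph of weak correlations prevents any further polynomial improvement.

Two questions remain open. First, Shamir shares support all degree-two polynomials, and our jamming argument does not handle quadratic forms of low rank in the coordinates. Second, interaction should reduce the disclosure, since fast spectral filters use few matrix–vector products [8]. We do not know how far it helps when every check must remain local.
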